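# Exact residual projection for quantile regression in vertically partitioned big data

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile regression (QR) often has to be fitted to $n$ observations whose $p$ features are held by $M$ machines. Fan, Li and Lin (2023) proposed the residual projection algorithm PIQR for this task and stated that its cluster points minimize the check loss. We show by a well-conditioned example that this statement is false. We then obtain its conclusion, with rates, for a corrective residual projection algorithm, CRP, which also exchanges residual-type vectors but does more work on the central machine. On every data set, CRP never increases the loss, has optimality gap $O(1/k)$ after $k$ iterations, and stops at an exact estimator. The same holds for composite QR.

Suppose further that the observations are i.i.d., the covariates are sub-Gaussian and well conditioned, the conditional error density is bounded above and locally bounded below, and $n/p$ is large enough. Put $\ell=\log(n/p)$. With high probability, CRP for QR converges geometrically, at a rate free of $M$, to within $O(p\ell^{3/2}/n)$ of the exact estimator. Afterwards its gap is $O(p^2\ell^4/(n^2k))$. We also find a sharp threshold for PIQR with equal weights. For Gaussian covariates, independent errors, balanced blocks and $p/n\to0$, its cluster points lie within $o_P(\sqrt{p/n})$ of the exact estimator, uniformly over initial values, if and only if $Mp/n\to0$.

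**Keywords** Blockwise minimizer · Finite termination · Parallel framework · Quantile regression · Residual projection · Vertically distributed big data

## 1 Introduction

Features of the same individuals are frequently collected by different organizations. When these features cannot be pooled, a regression must be computed by exchanging messages, and on a slow network the number of exchanges determines the cost. For QR (Koenker and Bassett 1978) there is an additional difficulty. The check loss is not differentiable, so a point that no single machine can improve may be far from optimal.

The PIQR algorithm of Fan et al. (2023) is attractive in this setting because it transmits only residuals. Their Theorem 1 asserts that PIQR has the descent property and that, if the design has eigenvalues bounded away from zero and infinity, every cluster point is stationary and hence optimal. No rate is given. In this paper we determine what can be guaranteed for PIQR, and we construct a residual projection method that does reach the optimum.

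### 1.1 Related works

It is classical that coordinate methods can stall on non-separable, non-smooth functions (see Tseng 2001). Wu and Lange (2008) and Kim and Basu (2025) discuss this for absolute and check losses. Our Example 1 uses the same mechanism.

Among methods for vertically partitioned QR, the alternating direction method of multipliers (ADMM) has the generic $O(1/k)$ guarantee of He and Yuan (2012). Wen et al. (2025) and Wu et al. (2026) prove linear convergence of feature-splitting methods for penalized QR. To our knowledge, their contraction factors have not been bounded in terms of $n$, $p$ and $M$. The closest explicit result is that of Xiao et al. (2025), who treat the more general setting of a decentralized network. They smooth the loss and obtain a contraction factor $1-O(1/M)$, down to a radius of order $\sqrt{(p+\log n)/n}$ around the population parameter.

In centralized problems, noise makes the check loss behave like a smooth function above a small scale. Shen et al. (2023) and Chen et al. (2026) use this effect to prove geometric convergence of subgradient methods to a small neighborhood. Our Lemma 2 is in the same spirit.

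CRP also builds on known ideas. Minimization over a growing span, with mutually orthogonal subgradients, is the greedy method analyzed by Drori and Taylor (2020), which has roots in Nemirovski and Yudin (1983). The proximal dual step comes from Rockafellar (1976) and from stabilized column generation (Ben Amor et al. 2009). That only observations with small residuals matter near the solution was exploited by Portnoy and Koenker (1997).

### 1.2 Contribution

- We disprove the optimality assertions in Theorems 1 and 2 of Fan et al. (2023). We show that the cluster points of PIQR for QR are blockwise minimizers.
- We propose CRP and prove descent, an $O(1/k)$ gap and finite termination at an exact solution. This needs no assumption on the data and covers composite QR (CQR).
- Under the random design Assumption A and $n\ge Cp$, we prove faster rates for CRP in QR.
  - The contraction factor is free of $M$, and it holds down to radius $O(p\ell^{3/2}/n)$ around the exact estimator.
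  - Below this radius the gap is $O(p^2\ell^4/(n^2k))$. The generic $O(1/k)$ bound is thus improved by a factor that is nearly $(p/n)^2$.
- Under the same assumptions, we show that PIQR with equal weights is slower by a factor of order $M$ near the solution. For Gaussian covariates, independent errors and balanced blocks with $M\ge C\ell^3$, its worst fixed point is at distance of exact order $\sqrt M\,p/n$, provided this quantity is small.

### 1.3 Organization

Section 2 examines PIQR. Section 3 introduces CRP, and Sect. 4 extends it to CQR. Section 5 states the convergence theory, and Sect. 6 discusses its limits. The proofs are in the Supplementary Information that follows Sect. 6.

## 2 The PIQR framework for distributed QR

We count the intercept among the $p$ columns of $X=[X_1,\dots,X_M]$, and machine 1 holds it. Let $E_m\subset\mathbb R^p$ be the coordinate subspace of machine $m$, of dimension $p_m$. Write $\Delta_m$ for the component of a vector $\Delta$ in $E_m$, and $\|\cdot\|$ for the Euclidean norm. For $\tau\in(0,1)$ and $\rho_\tau(t)=t\{\tau-\mathbb I(t<0)\}$, put
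$$
e(\beta)=y-X\beta,\qquad L(\beta)=\frac1n\sum_{i=1}^n\rho_\tau(e_i(\beta)),\qquad G(\beta)=L(\beta)-\min L .
$$
Throughout, $\hat\beta$ is any minimizer of $L$. With $B=[\tau-1,\tau]^n$, we have $nL(\beta)=\max_{u\in B}u^{\mathrm T}e(\beta)$. We call a maximizer a *score vector* at $\beta$. The subgradients of $L$ at $\beta$ are the vectors $-X^{\mathrm T}u/n$, where $u$ is a score vector.

In PIQR, machine $m$ regresses $w_me(\beta^k)$ on $X_m$, where $w_m>0$ and $\sum_mw_m=1$. Since $\rho_\tau$ is positively homogeneous, the iteration is
$$
\beta^{k+1}=\beta^k+\sum_{m=1}^Mw_m\Delta_m^k,\qquad \Delta_m^k\in\arg\min_{\Delta\in E_m}L(\beta^k+\Delta).\tag{1}
$$
We study (1) without a stopping tolerance. A point is a *blockwise minimizer* if zero solves all $M$ local problems in (1).

**Proposition 1** *For every data set, $L(\beta^k)$ is non-increasing under (1), and every cluster point is a blockwise minimizer. If the local solutions of minimum norm are used, the whole sequence converges.*

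***Proof*** See Sect. S.1. □

A blockwise minimizer need not be optimal.

**Example 1** Take $\tau=1/2$ and $w_1=w_2=1/2$. Let the rows $(x_1,x_2,y)$ be four copies of each of $\pm(1,-1,0)$ and one copy of each of $\pm(2,2,4)$. Machine 1 holds the intercept $b$ and $x_1$, and machine 2 holds $x_2$. Then $X^{\mathrm T}X/n=\operatorname{diag}(1,1.6,1.6)$ and
$$
10L=4\max\{|b|,|\beta_1-\beta_2|\}+\max\{|b|,\,2|\beta_1+\beta_2-2|\}.
$$
The minimum is zero, attained at $(0,1,1)$.

Comparing the slopes 4 and 2 shows that machine 1 always proposes $(b,\beta_1)=(0,\beta_2)$, and that machine 2 proposes a value within $|b|$ of $\beta_1$. Each iteration therefore halves $b$ and changes $\beta_1+\beta_2$ by at most $|b|/2$. Hence
$$
L(\beta^k)\ge\tfrac15\big(|\beta_1^0+\beta_2^0-2|-|b^0|\big)\qquad\text{for all }k .
$$
So PIQR fails on an open set of initial values. From the default value zero it never moves, and the loss stays at $2/5$. This contradicts Theorem 1 of Fan et al. (2023).

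Their CQR algorithm, with the single level $1/2$, also stays at zero slopes. Replicating the rows makes $n$ arbitrarily large without changing $L$, so their Theorem 2 fails as well.

## 3 The CRP framework for distributed QR

At a blockwise minimizer, each machine has a score vector orthogonal to its own columns. Optimality requires one score vector that serves all machines. CRP lets the central machine search for it.

For $u\in\mathbb R^n$, let $d(u)\in\mathbb R^p$ have blocks $d_m(u)=X_m^+u$, the local least squares coefficients. Let $P_m=X_mX_m^+$.

**Algorithm 1** The CRP framework for QR.

**Input:** the blocks $X_m$, the response $y$, the level $\tau$, an initial value $\beta^0$ and a step parameter $h>0$. Set $W_0=\{0\}$, $V_0=\{0\}$ and $u^{-1}=0$. For $k=0,1,\dots$:

1. The center minimizes $L$ over $\beta^0+W_k$, by a quantile regression of $e(\beta^0)$ on its stored basis of $V_k=XW_k$. This defines $\beta^k$. Linear programming duality gives a score vector $\bar u^k\perp V_k$ at $\beta^k$.
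2. The center computes the Euclidean projection $u^k$ of $u^{k-1}+e(\beta^k)/h$ onto $B\cap V_k^\perp$, and sets $u=u^k$.
3. The center broadcasts $u$. Machine $m$ stores $d_m(u)$ and returns the residual $u-P_mu$. The center forms $z=\sum_mP_mu=Xd(u)$.
4. If $z=0$, step 3 is repeated with $u=\bar u^k$. If $z=0$ again, the algorithm **stops and returns** $\beta^k$.
5. Set $W_{k+1}=W_k+\operatorname{span}\{d(u)\}$ and $V_{k+1}=V_k+\operatorname{span}\{z\}$.

An exchange consists of one $n$-vector in each direction per machine, as in PIQR. An iteration uses at most two exchanges. The center never needs $W_k$ itself. To recover $\beta^k$, it broadcasts its $k$ fitted weights, and each machine combines its stored vectors. After termination we keep $\beta^k$ constant.

The analysis uses
$$
\langle\beta,\beta'\rangle_D=\frac1n\sum_m(X_m\beta_m)^{\mathrm T}X_m\beta'_m,\qquad \lambda=\Big\|\sum_mP_m\Big\|_{\rm op}=\sup_\beta\frac{\|X\beta\|^2}{n\|\beta\|_D^2}.
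$$
Thus $\lambda\le M$. If $X$ has full column rank, $\lambda$ is also at most the condition number of $X^{\mathrm T}X$. Directly from the definitions,
$$
\langle d(u),\beta\rangle_D=\frac{u^{\mathrm T}X\beta}{n},\qquad \|d(u)\|_D^2=\frac1n\sum_m\|P_mu\|^2\le\frac\lambda n\|u\|^2 .\tag{2}
$$

## 4 The extension of CRP to distributed CQR

In this section $X$ has no intercept column. The CQR loss (Zou and Yuan 2008) at levels $\tau_1,\dots,\tau_S$ is
$$
L(b,\beta)=\frac1{nS}\sum_{s=1}^S\sum_{i=1}^n\rho_{\tau_s}(y_i-b_s-x_i^{\mathrm T}\beta).
$$
Stack $S$ copies of the data and take $B=\prod_s[\tau_s-1,\tau_s]^n$. Let $V_0$ be spanned by the $S$ level indicators, so that the center refits the intercepts in step 1. For $u=(u_1,\dots,u_S)$, it broadcasts the $n$-vector $S^{-1}\sum_su_s$, and $d(u)$ is computed from this average. The center then stacks $S$ copies of $z$. The rest of Algorithm 1 is unchanged.

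## 5 The convergence theory of CRP and PIQR

The first theorem gives the conclusion sought by Fan et al. (2023), without their eigenvalue condition and, for CQR, without their condition that $n$ be large.

**Theorem 1** *For every data set, partition, initial value and $h>0$, CRP for QR or CQR has the following properties.*

*(a) The loss is non-increasing.*

*(b) The algorithm stops at some $k\le\operatorname{rank}(X)$ and returns an exact minimizer.*

*(c) For all $k\ge0$,*
$$
G(\beta^k)\le\frac1{2(k+1)}\Big(\frac{\lambda\|\beta^0-\hat\beta\|_D^2}{h}+h\Big).
$$
*For CQR, the gap includes the fitted intercepts, and the norm involves only the slopes.*

***Proof*** See Sect. S.2. □

The remaining results concern QR with a random design.

**Assumption A** The pairs $(x_i,y_i)$ are i.i.d. There are positive constants $c_0,\kappa,t_0,f_-,f_+$ such that:

1. For every unit vector $\Delta$, $\mathbb E(x^{\mathrm T}\Delta)^2\ge c_0$ and $\mathbb E\exp\{(x^{\mathrm T}\Delta)^2/\kappa^2\}\le2$.
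2. For some $\beta^*$, the error $\epsilon=y-x^{\mathrm T}\beta^*$ satisfies $\mathbb E[x\{\tau-\mathbb I(\epsilon<0)\}]=0$. Its conditional density given $x$ is at most $f_+$ everywhere and at least $f_-$ on $[-t_0,t_0]$.

The errors may be heteroscedastic and need have no moments. The blocks may be dependent. Below, $c$ and $C$ are small and large positive constants that depend only on those in Assumption A, and they may change between occurrences. Put
$$
\ell=\log(n/p),\qquad a=p\ell^{3/2}/n,\qquad r_k=\|\beta^k-\hat\beta\| .
$$

**Theorem 2** *Suppose Assumption A holds and $n\ge Cp$. Run CRP with $h=a$. With probability at least $1-C/n$, simultaneously for all initial values,*
$$
r_k\le C\exp(-ck)\,r_0+Ca\qquad\text{for all }k\ge0,
$$
$$
G(\beta^k)\le\frac{Cp^2\ell^4}{n^2k}\qquad\text{for all }k\ge C\log(2+r_0/a).
$$

***Proof*** See Sect. S.4. □

Neither bound involves $M$. When $p/n\to0$, the radius $a$ is negligible relative to the statistical scale $\sqrt{p/n}$. Logarithmically many exchanges therefore reproduce the exact estimator to first order, and further exchanges continue to the exact solution.

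We next describe PIQR under the same assumption.

**Theorem 3** *Suppose Assumption A holds and $n\ge Cp$. Run (1) with $w_m=1/M$. With probability at least $1-C/n$, the following hold for all initial values and all choices of local solutions.*

*(a) If $C\sqrt M\,a\le\eta\le1$, then $r_k\le\eta$ for all $k\ge CM\{r_0+\log(2+r_0/\eta)\}$.*

*(b) If $M\ge C$ and $C\sqrt M\,a\le\eta<r_0\le c$, then $r_k>\eta$ for all $k<cM\log(r_0/\eta)$.*

*(c) If $\sqrt M\,p/n\le c$, then every blockwise minimizer, and so every cluster point, is within $C(\sqrt M\,p/n+a)$ of $\hat\beta$.*

***Proof*** See Sect. S.5. □

In the range of (b), with $r_0\ge2\eta$, PIQR needs a number of iterations of exact order $M\log(r_0/\eta)$. CRP needs only $O(\log(r_0/\eta))$. The factor $\sqrt M$ in (c) cannot be removed either.

**Theorem 4** *Suppose Assumption A holds with $x=(1,\xi^{\mathrm T})^{\mathrm T}$, where $\xi\sim N(0,\Sigma)$ is independent of $\epsilon$, and suppose $p_m\le2p/M$ for all $m$. Let $n\ge Cp$ and $M\ge C\ell^3$. With probability at least $1-C/n$, there is a point $\beta^\circ$ at which zero is the unique solution of every local problem in (1), and*
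$$
\|\beta^\circ-\hat\beta\|\ge c\min\{\sqrt M\,p/n,\,1\}.
$$

***Proof*** See Sect. S.6. □

**Corollary 1** *Consider the model and balanced blocks of Theorem 4, with fixed constants, $p/n\to0$ and arbitrary $M$. Let $U_n$ be the largest distance from $\hat\beta$ to a cluster point of equally weighted PIQR, over all initial values. Then $U_n=o_P(\sqrt{p/n})$ if and only if $Mp/n\to0$.*

***Proof*** Sufficiency follows from Theorem 3(c), since $a=o(\sqrt{p/n})$. If $Mp/n$ stays bounded away from zero along a subsequence, then $M/\ell^3\to\infty$ along it. Theorem 4 then gives a fixed point at distance at least a constant multiple of $\sqrt{p/n}$. □

## 6 Conclusion and discussion

PIQR minimizes the check loss only block by block. In the model of Corollary 1, this is harmless for every initial value exactly when $Mp=o(n)$. CRP reaches the exact estimator on every data set, and under Assumption A its rates do not deteriorate with $M$.

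Several limits should be noted. The point in Theorem 4 depends on the data, so the threshold concerns guarantees that are uniform in the initial value. PIQR may behave better from a fixed start. At iteration $k$ of CRP for QR, the center stores $k$ vectors and solves a $k$-dimensional QR problem and a quadratic program. This is cheap relative to the full problem only while $k\ll p$. Our bounds count iterations in exact arithmetic, and we prove no privacy guarantee. The random design rates are proved for QR only.

## Supplementary Information

### S.1 Proof of Proposition 1

Let $\delta_m(\beta)=L(\beta)-\min_{\Delta\in E_m}L(\beta+\Delta)\ge0$. By convexity,
$$
L(\beta^{k+1})\le L(\beta^k)-\sum_mw_m\delta_m(\beta^k).\tag{3}
$$
Hence $\sum_k\delta_m(\beta^k)<\infty$. Each $\delta_m$ is a difference of finite convex functions, so it is continuous and vanishes at cluster points.

The local solution set consists of those $\Delta\in E_m$ with $u^{\mathrm T}e(\beta+\Delta)/n\le L(\beta)-\delta_m(\beta)$ for all vertices $u$ of $B$. At $\Delta=0$ the largest violation is $\delta_m(\beta)$. By Hoffman (1952), the distance to a nonempty polyhedron is at most the largest violation times a constant that depends only on the coefficient matrix. That matrix does not involve $\beta$. The minimum-norm steps are therefore summable. □

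### S.2 Proof of Theorem 1

Write $d^k=d(u^k)$ and $R_k=\min_{w\in W_k}\|\hat\beta-\beta^0-w\|_D$. By (2), $z=0$ is equivalent to $X^{\mathrm T}u=0$, and also to $d(u)=0$. So $d^k\in W_{k+1}$ whenever iteration $k$ is not the last. Since $u^k\perp V_k$, (2) also gives $d^k\perp_DW_k$. Thus the $d^k$ are mutually $D$-orthogonal.

**Lemma 1** *Let $-1\le j<N$, where iteration $N$ is executed. Suppose that $\mu>0$ and $\|d^k-d^{k-1}\|_D^2\le\mu\|u^k-u^{k-1}\|^2/n$ for $j<k\le N$. Then*
$$
(N-j)\,G(\beta^N)\le\frac{\mu R_{j+1}^2}{2h}+\frac h{2n}\|\bar u^N-u^j\|^2 .
$$

***Proof*** Put $e^0=e(\beta^0)$ and $\bar u=\bar u^N$. Since $e(\beta^k)-e^0\in V_k$, the vector $u^k$ maximizes
$$
F_k(u)=u^{\mathrm T}e^0-\tfrac h2\|u-u^{k-1}\|^2
$$
over $B\cap V_k^\perp$. For $k\le N$ this set contains $\bar u$, and $\bar u^{\mathrm T}e^0=nL(\beta^N)$. Strong concavity gives $F_k(u^k)\ge F_k(\bar u)+\frac h2\|\bar u-u^k\|^2$. By (2),
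$$
(u^k)^{\mathrm T}e^0/n\le L(\hat\beta)+\langle d^k,\hat\beta-\beta^0\rangle_D .
$$
Combining these inequalities and summing over $j<k\le N$ yields
$$
(N-j)G(\beta^N)\le\Big\langle\sum_kd^k,\hat\beta-\beta^0\Big\rangle_D-\frac h{2n}\sum_k\|u^k-u^{k-1}\|^2+\frac h{2n}\|\bar u-u^j\|^2 .
$$
Let $\sigma^2=\sum_k\|d^k\|_D^2$. The $d^k$ in the sum are orthogonal to each other and to $W_{j+1}$, so the first term is at most $\sigma R_{j+1}$. Orthogonality also gives $\|d^k\|_D\le\|d^k-d^{k-1}\|_D$, so the second term is at most $-h\sigma^2/(2\mu)$. Maximizing over $\sigma$ proves the lemma. □

Part (a) holds because the spaces $W_k$ are nested.

For (b), an appended vector $z$ satisfies $u^{\mathrm T}z>0$ by (2), while $u\perp V_k$. So $\dim V_k$ increases by one in each iteration, which can happen at most $\operatorname{rank}(X)$ times. At termination, $\bar u^k$ is a score vector with $X^{\mathrm T}\bar u^k=0$, so $\beta^k$ is optimal.

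For (c), apply Lemma 1 with $j=-1$ and $\mu=\lambda$, using $\|\bar u^N\|^2\le n$. The case $X=0$ is trivial.

For CQR, the first identity in (2) holds for the stacked design with $nS$ in place of $n$. So does the bound $\|d(u)\|_D^2\le\lambda\|u\|^2/(nS)$, by Jensen's inequality. All dual vectors are orthogonal to $V_0$, so the intercepts drop out of every inner product. The same proof applies. □

### S.3 Uniform bounds for the check loss

Put $v=p\ell/n\le a$. Taking $n/p$ large makes $a$ as small as needed, and ensures $\ell\ge1$ and $nv\ge\log n$. Let $P$ and $P_n$ denote the population and empirical laws.

**Lemma 2** *Suppose Assumption A holds and $n\ge Cp$. There is a constant $c_1>0$ such that, with probability at least $1-C/n$, the following hold for all $\beta$ and $\Delta$.*

*(i) If $p\le s\le n$ and $|I|\le s$, then $\sum_{i\in I}(x_i^{\mathrm T}\Delta)^2\le Cs\log(3n/s)\|\Delta\|^2$. If $|I|\le p$, then*
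$$
\sum_{i\in I}\sum_m|x_i^{\mathrm T}\Delta_m|\le Cp\sqrt{M+\ell}\,\|\Delta\| .
$$

*(ii) For $t\ge0$, $P_n\{|e(\beta)|\le|x^{\mathrm T}\Delta|+t\}\le C(\|\Delta\|+t+v)$. At most $p$ residuals vanish at $\beta$. Moreover, $c\|\Delta\|\le\|\Delta\|_D\le C\|\Delta\|$.*

*(iii) For $g\in\partial L(\beta)$, the remainder $T=L(\beta+\Delta)-L(\beta)-g^{\mathrm T}\Delta$ satisfies*
$$
T\le C\|\Delta\|(\|\Delta\|+a),\tag{4}
$$
$$
T\ge\|\Delta\|\big(c\min\{\|\Delta\|,1\}-Cv\big)\qquad\text{if }\|\beta-\beta^*\|\le c_1.\tag{5}
$$

*(iv) Every minimizer satisfies $\|\hat\beta-\beta^*\|\le c_1/2$.*

***Proof*** (i) Fix a set $I$ of size $s$ and unit vectors $\Delta^{(i)}$, $i\in I$. By Markov's inequality,
$$
\Pr\Big\{\sum_{i\in I}(x_i^{\mathrm T}\Delta^{(i)})^2>\kappa^2t\Big\}\le2^s\exp(-t).
$$
For the first bound, take all $\Delta^{(i)}$ equal to one point of a $1/2$-net of the sphere, and take $t=Cs\log(3n/s)$. Apply a union bound over the at most $5^p$ net points, the at most $(3n/s)^s$ sets, and the integers $s$.

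The left side of the second bound is the maximum of $\sum_ix_i^{\mathrm T}\Delta^{(i)}$ over the vectors $\Delta^{(i)}=\sum_m\pm\Delta_m$, all of which have norm $\|\Delta\|$. Use the Cauchy–Schwarz inequality, $s=p$, $t=Cp(M+\ell)$, and a further union bound over the $2^{Mp}$ sign patterns. In both cases we are bounding a seminorm of $\Delta$, so passing from the net to the sphere costs a factor two. The case $s=n$ gives $\|X\|_{\rm op}^2\le Cn$.

(ii) We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al. 2005, Theorem 5.1). For a class of sets with growth function $\mathcal S$, each of
$$
\sup_A\frac{PA-P_nA}{\sqrt{PA}},\qquad\sup_A\frac{P_nA-PA}{\sqrt{P_nA}}
$$
is at most $2\sqrt{\{\log\mathcal S(2n)+\log(4/\delta)\}/n}$ with probability at least $1-\delta$. Take the Boolean combinations of at most six half-spaces in $\mathbb R^{p+1}$. Sauer's lemma gives $\log\mathcal S(2n)\le Cp\ell$. With $\delta=1/n$, all these sets satisfy
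$$
P_nA\le2PA+Cv,\qquad PA\le2P_nA+Cv.\tag{6}
$$
All sets used below belong to this class. The first claim of (ii) follows from (6) and the bound $f_+$. The second holds almost surely: given $X$, any $p+1$ responses have a joint density, so they avoid the column space of the corresponding rows.

By the Paley–Zygmund inequality, there is $c_2\in(0,t_0/2]$ such that
$$
P\{|x^{\mathrm T}\Delta|\ge2c_2\|\Delta\|\}\ge2c_2\qquad\text{for all }\Delta.\tag{7}
$$
With (6), this gives $\|X\Delta\|^2\ge cn\|\Delta\|^2$. Applying this bound and $\|X\|_{\rm op}^2\le Cn$ to each $\Delta_m$ gives the norm equivalence.

(iii) Write $e_i=e_i(\beta)$, $t_i=x_i^{\mathrm T}\Delta$ and $g=-X^{\mathrm T}u/n$. Then $nT=\sum_iT_i$, where $T_i=\rho_\tau(e_i-t_i)-u_i(e_i-t_i)\ge0$. We have
$$
T_i=(\operatorname{sign}(e_i)t_i-|e_i|)_+\ \text{ if }e_i\ne0,\qquad T_i\le|t_i|\ \text{ if }e_i=0.\tag{8}
$$
Thus $T_i\le\psi_i:=(|t_i|-|e_i|)_+$. Integrating over the error gives $\mathbb E\psi\le f_+\mathbb E(x^{\mathrm T}\Delta)^2$.

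Let $t_*=\inf\{t\ge0:P(\psi>t)\le v\}$. By (6), $P_n(\psi>t)\le CP(\psi>t)$ for $t<t_*$, and $I=\{i:\psi_i>t_*\}$ has at most $Cnv$ elements. By (i) and the Cauchy–Schwarz inequality,
$$
T\le\int_0^{t_*}P_n(\psi>t)\,dt+\frac1n\sum_{i\in I}|t_i|\le C\|\Delta\|^2+Cv\sqrt\ell\,\|\Delta\|.
$$
This is (4).

For (5), use Chebyshev's inequality to choose $c_1$ so that $P\{|x^{\mathrm T}(\beta-\beta^*)|>t_0/2\}\le c_2$ whenever $\|\beta-\beta^*\|\le c_1$. Put $b=c_2\min\{\|\Delta\|,1\}$ and
$$
A=\{|x^{\mathrm T}\Delta|\ge2c_2\|\Delta\|,\ 0<\operatorname{sign}(x^{\mathrm T}\Delta)\,e(\beta)\le b\}.
$$
By (7) and the density lower bound, $PA\ge c_2f_-b$. By (8), $T_i\ge c_2\|\Delta\|$ on $A$. Now (6) gives (5).

(iv) The vector $g^*=-n^{-1}\sum_ix_i\{\tau-\mathbb I(\epsilon_i<0)\}$ is a subgradient at $\beta^*$ and an average of centered sub-Gaussian vectors. The sub-Gaussian tail bound and a net give $\|g^*\|\le C\sqrt v$ with probability at least $1-1/n$. Apply (5) at $\beta^*$ with $\Delta=\hat\beta-\beta^*$. Since $L(\hat\beta)\le L(\beta^*)$, we get $\min\{\|\Delta\|,1\}\le C\sqrt v$, which proves (iv). □

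From now on we work on the event of Lemma 2. Put $\omega(t)=t\min\{t,1\}$.

**Lemma 3** *Let $r=\|\beta-\hat\beta\|$.*

*(i) We have $G(\beta)\le C\omega(r+a)$, and $G(\beta)\ge c\,\omega(r)$ if $r\ge Ca$. In particular, if $t\ge a$ and $G(\beta)\le C\omega(t)$, then $r\le C't$ for a constant $C'$.*

*(ii) Suppose $u\in B$, $\zeta\ge0$ and $u^{\mathrm T}e(\beta)/n\ge L(\beta)-\zeta$. Then $q=X^{\mathrm T}u/n$ satisfies*
$$
q^{\mathrm T}(\hat\beta-\beta)\ge G(\beta)-\zeta,\qquad\|q\|\le C\min\{1,\ r+a+\sqrt\zeta\}.
$$

***Proof*** For (i), apply (4) and (5) at $\hat\beta$ with $g=0$, and use that $L$ is $C$-Lipschitz. The last assertion follows because $\omega(t)/t$ is non-decreasing.

For (ii), every $\beta'$ satisfies
$$
L(\beta')\ge u^{\mathrm T}e(\beta')/n\ge L(\beta)-\zeta-q^{\mathrm T}(\beta'-\beta).
$$
Taking $\beta'=\hat\beta$ gives the first claim. If $q\ne0$, take $\beta'=\beta-tq/\|q\|$ with $t=r+a+\sqrt\zeta$. Then $t\|q\|\le G(\beta')+\zeta\le Ct^2$. Finally, $\|q\|\le\|X\|_{\rm op}/\sqrt n\le C$. □

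### S.4 Proof of Theorem 2

*Step 1: an auxiliary primal point.* The constraints defining $u^k$ are polyhedral, so the constraint $u\perp V_k$ has a Lagrange multiplier in $V_k$. Hence there is $\tilde\beta^k\in\beta^0+W_k$ such that $u^k$ is the projection of $u^{k-1}+e(\tilde\beta^k)/h$ onto $B$. The sides of $B$ have length one, so
$$
u_i^k=\tau\ \text{ if }e_i(\tilde\beta^k)>h,\qquad u_i^k=\tau-1\ \text{ if }e_i(\tilde\beta^k)<-h.\tag{9}
$$
By Lemma 2(ii) and $h=a$,
$$
L(\tilde\beta^k)-(u^k)^{\mathrm T}e(\tilde\beta^k)/n\le hP_n\{|e(\tilde\beta^k)|\le h\}\le Ca^2=:\zeta .
$$
Also $(u^k)^{\mathrm T}e(\tilde\beta^k)=(u^k)^{\mathrm T}e(\beta^k)\le nL(\beta^k)$. Therefore
$$
G(\beta^k)\le G(\tilde\beta^k)\le G(\beta^k)+\zeta.\tag{10}
$$

*Step 2: the geometric phase.* Put $\tilde r_k=\|\tilde\beta^k-\hat\beta\|$ and $q=X^{\mathrm T}u^k/n$. Suppose $\tilde r_k\ge C_1a$, where $C_1$ is a large constant. Lemma 3 gives
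$$
q^{\mathrm T}(\hat\beta-\tilde\beta^k)\ge c\,\omega(\tilde r_k),\qquad\|q\|\le C\min\{\tilde r_k,1\}.
$$
Thus $q\ne0$, the algorithm does not stop, and $d^k$ is appended. By (2) and the norm equivalence,
$$
\|d(u)\|_D\le C\|X^{\mathrm T}u\|/n\qquad\text{for every }u.\tag{11}
$$
Since $d^k\perp_DW_k$,
$$
R_k^2-R_{k+1}^2=\frac{\{q^{\mathrm T}(\hat\beta-\tilde\beta^k)\}^2}{\|d^k\|_D^2}\ge c\,\tilde r_k^2 .
$$
On the other hand, $R_k\le C\tilde r_k$. It follows that $R_{k+1}^2\le(1-c)R_k^2$ and $\tilde r_k\le CR_k$.

Let $j$ be the first index with $\tilde r_j<C_1a$. For $k<j$ we have $\tilde r_k\le C\exp(-ck)r_0$, so $j\le C\log(2+r_0/a)$. For such $k$, (10) and Lemma 3(i) give $r_k\le C(\tilde r_k+a)$. For $k\ge j$, descent and (10) give $G(\beta^k)\le Ca^2$ and $G(\tilde\beta^k)\le Ca^2$. Hence
$$
r_k\le Ca,\qquad\tilde r_k\le Ca\qquad(k\ge j).\tag{12}
$$
This proves the first bound.

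*Step 3: the final phase.* Let $N>j$ be an executed iteration and let $j\le k\le N$. By (9), $u_i^k$ can differ from $u_i^j$ only if
$$
|e_i(\tilde\beta^j)|\le h+|x_i^{\mathrm T}(\tilde\beta^k-\tilde\beta^j)| .
$$
By (12) and Lemma 2(ii), there are at most $Cna$ such indices. The same argument, with $\beta^N$ in place of $\tilde\beta^k$, applies to $\bar u^N-u^j$. Consequently $\|\bar u^N-u^j\|^2\le Cna$, and $u^k-u^{k-1}$ has at most $Cna$ nonzero entries for $j<k\le N$.

By (11) and Lemma 2(i), the hypothesis of Lemma 1 holds with $\mu=Ca\ell$. Also $R_{j+1}\le R_j\le Ca$. Lemma 1 gives
$$
(N-j)G(\beta^N)\le C\ell a^2 .
$$
For $N\ge\max\{2j,1\}$ this is the second bound. After termination the gap is zero. □

### S.5 Proof of Theorem 3

(a) By Lemma 3(i), there is $c_3>0$ such that $G(\beta)<c_3\eta^2$ implies $\|\beta-\hat\beta\|<\eta$. Suppose instead that $G=G(\beta)\ge c_3\eta^2$. Put $\Delta=\hat\beta-\beta$ and $r=\|\Delta\|$, and let $C_2$ be the constant in (4).

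Take the constant in $\eta\ge C\sqrt M\,a$ large enough. Lemma 3(i) then gives first $r\ge c\eta$, and next
$$
G\ge c\,\omega(r)\ge2C_2\sqrt M\,ar .
$$
For $g\in\partial L(\beta)$ we have $g^{\mathrm T}\Delta\le-G$. Apply (4) to each $t\Delta_m$ with $t\ge0$, and use $\sum_m\|\Delta_m\|\le\sqrt M\,r$. This gives
$$
\sum_m\delta_m(\beta)\ge tG-C_2t^2r^2-C_2t\sqrt M\,ar\ge tG/2-C_2t^2r^2 .
$$
The best $t$ yields $G^2/(16C_2r^2)$, which is at least $c\min\{G,1\}$ because $G\ge c\,\omega(r)$. By (3),
$$
G(\beta^{k+1})\le G(\beta^k)-\frac cM\min\{G(\beta^k),1\}
$$
as long as $G(\beta^k)\ge c_3\eta^2$. Since $G(\beta^0)\le C\omega(r_0+a)$, the gap falls below $c_3\eta^2$ within the stated number of iterations. By descent it stays there.

(b) Descent and Lemma 3(i) give $r_k\le Cr_0$ for all $k$. For small $r_0$, Lemma 2(iv) then shows that (5) applies at $\beta^k$. By Lemma 3(ii), any $g\in\partial L(\beta^k)$ has $\|g\|\le C(r_k+a)$.

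A local solution does not increase $L$, so (5) gives $\min\{\|\Delta_m^k\|,1\}\le C(\|g_m\|+v)<1$. The blocks are orthogonal. Hence, while $r_k>\eta$,
$$
\|\beta^{k+1}-\beta^k\|\le\frac CM\big(r_k+a+\sqrt M\,v\big)\le\frac{C_3r_k}M .
$$
For $M\ge2C_3$ this implies $r_{k+1}\ge\exp(-2C_3/M)r_k$, which proves (b).

(c) Let $\beta$ be a blockwise minimizer, and let $Z$ index its zero residuals, so that $|Z|\le p$. Take $\Delta$, $r$ and $g$ as in (a). By (8), the directional derivatives satisfy
$$
0\le L'(\beta;\Delta_m)\le g^{\mathrm T}\Delta_m+\frac1n\sum_{i\in Z}|x_i^{\mathrm T}\Delta_m| .
$$
Summing over $m$ and using Lemma 2(i), we get
$$
G(\beta)\le-g^{\mathrm T}\Delta\le C\frac pn\sqrt{M+\ell}\;r .
$$
By Lemma 3(i), either $r\le Ca$ or $\min\{r,1\}\le C(\sqrt M\,p/n+a)<1$. □

### S.6 Proof of Theorem 4

We minimize a linearly tilted loss and show that no single machine can detect the tilt. Step 3 adapts the net argument of Milman (1971).

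*Step 1: construction.* Put $\Gamma=\operatorname{diag}(1,\Sigma^{1/2})$, whose eigenvalues lie between two positive constants. Let $\tilde x_i=\Gamma^{-1}x_i$ and $\gamma=\Gamma(\beta-\beta^*)$. The loss becomes $\tilde L(\gamma)=n^{-1}\sum_i\rho_\tau(\epsilon_i-\tilde x_i^{\mathrm T}\gamma)$, and the blocks become $F_m=\Gamma E_m$. The intercept direction $\iota$ lies in $F_1$ and is orthogonal to the other $F_m$.

Let $\chi$ be the indicator vector of the coordinates outside block 1, and put $\theta=\Gamma^{-1}\chi/\|\Gamma^{-1}\chi\|$. Since the blocks are balanced,
$$
\theta\perp F_1,\qquad|\theta^{\mathrm T}\gamma|\le C\|\gamma\|/\sqrt M\quad\text{for }\gamma\in F_m.\tag{13}
$$
Put $s=c_4\min\{\sqrt M\,p/n,1\}$, with $c_4$ a small constant. By Lemma 3(i), the function $\tilde L(\gamma)-s\theta^{\mathrm T}\gamma$ is coercive. An extreme point of its set of minimizers interpolates $p$ observations with linearly independent covariates.

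Let $Z$ be the lexicographically first index set with these properties, and let $\gamma^\circ$ be the corresponding minimizer. No other residual vanishes there. Optimality gives a score vector $u$ with $-\tilde X^{\mathrm T}u/n=s\theta$, and $u$ is unique because $\tilde X_Z$ is invertible. The directional derivative is
$$
n\tilde L'(\gamma^\circ;\gamma)=ns\,\theta^{\mathrm T}\gamma+\phi(\gamma),\qquad\phi(\gamma)=\sum_{i\in Z}\{\rho_\tau(-\tilde x_i^{\mathrm T}\gamma)+u_i\tilde x_i^{\mathrm T}\gamma\}.\tag{14}
$$
The function $\phi$ is positively homogeneous and equals $\frac12\sum_{i\in Z}|\tilde x_i^{\mathrm T}\gamma|$ plus a linear function. By Lemma 2(i) it is $Cp\sqrt\ell$-Lipschitz. By convexity, uniqueness of the local solutions follows once (14) is positive for every nonzero $\gamma$ in every $F_m$.

*Step 2: block 1.* Fix a set $Z$ and values $u_i\in\{\tau-1,\tau\}$ for $i\notin Z$. The optimality equation forces
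$$
u_Z=-\tilde X_Z^{-\mathrm T}\Big(ns\theta+\sum_{i\notin Z}u_i\tilde x_i\Big).
$$
No column of $\tilde X_Z^{-1}$ is a multiple of $\iota$, since $\tilde X_Z\iota$ is the all-ones vector and $p\ge2$. Given $\tilde X_Z$, each coordinate of this expression is therefore a non-degenerate Gaussian variable. There are finitely many choices of $Z$ and of the values outside it. So, almost surely, $u_i\in(\tau-1,\tau)$ for all $i\in Z$. Then $\phi(\gamma)>0$ for $\gamma\ne0$, and (13) settles block 1.

*Step 3: the other blocks.* Let $H=\{\iota,\theta\}^\perp$, with orthogonal projection $P_H$. We claim that, with probability at least $1-C/n$,
$$
\phi(\gamma)\ge c_5p\|\gamma\|\qquad\text{for all }\gamma\in P_HF_m,\ m\ge2,\tag{15}
$$
where $c_5>0$ does not depend on $c_4$.

Let $Q$ be a Haar orthogonal map fixing $\iota$ and $\theta$, independent of the data. Replacing each $\tilde x_i$ by $Q^{\mathrm T}\tilde x_i$ preserves the law of the data. It leaves $Z$ and $u$ unchanged and replaces $\phi$ by $\phi\circ Q$. It thus suffices to prove (15) for $\phi\circ Q$.

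Since $p\ge M\ge C\ell^3$, we may assume that $p/\ell$ exceeds any fixed multiple of $\log n=\ell+\log p$. The chi-square lower tail then gives $\|P_H\tilde x_i\|\ge\sqrt p/2$ for all $i$, with probability at least $1-1/n$. Condition on data that satisfy this and Lemma 2. The linear part of $\phi$ averages to zero over the unit sphere of $H$, so the mean of $\phi$ on that sphere is at least
$$
c\sum_{i\in Z}\|P_H\tilde x_i\|/\sqrt p\ge4c_5p .
$$
By Lévy's inequality, a $\Lambda$-Lipschitz function on the unit sphere of $\mathbb R^d$ deviates from its mean by more than $t$ with probability at most $2\exp(-cdt^2/\Lambda^2)$ (Vershynin 2018, Theorem 5.1.4). For each fixed unit $\gamma\in H$, this gives
$$
\Pr\{\phi(Q\gamma)<2c_5p\}\le2\exp(-cp/\ell).
$$
Take a net of the unit sphere of $P_HF_m$ with mesh $c/\sqrt\ell$, fine enough that $\phi\circ Q$ varies by at most $c_5p$ within the mesh. It needs at most $(C\sqrt\ell)^{2p/M}$ points. Since $M\ge C\ell^3$, the union bound over all nets is at most $2M\exp\{-cp/(2\ell)\}\le C/n$. This proves (15).

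A unit vector $\gamma\in F_m$ with $m\ge2$ equals $P_H\gamma+(\theta^{\mathrm T}\gamma)\theta$, and $\|P_H\gamma\|\ge1/2$ by (13). Combining (13)–(15) with the Lipschitz bound gives
$$
n\tilde L'(\gamma^\circ;\gamma)\ge c_5p/2-Cp\sqrt{\ell/M}-Cc_4p .
$$
This is positive when $c_4$ is small and $M/\ell$ is large.

*Step 4: the distance.* The point $\beta^\circ=\beta^*+\Gamma^{-1}\gamma^\circ$ has the subgradient $s\Gamma\theta$, whose norm is at least $cs$. Lemma 3(ii) with $\zeta=0$ gives $cs\le C(\|\beta^\circ-\hat\beta\|+a)$. Finally, $s/a=c_4\min\{\sqrt{M/\ell^3},1/a\}$, which is as large as needed under the hypotheses. Hence $\|\beta^\circ-\hat\beta\|\ge cs$. □

## References

Ben Amor HMT, Desrosiers J, Frangioni A (2009) On the choice of explicit stabilizing terms in column generation. Discrete Appl Math 157:1167–1184

Boucheron S, Bousquet O, Lugosi G (2005) Theory of classification: a survey of some recent advances. ESAIM Probab Stat 9:323–375

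Chen X, Fu O, Tu J, Zhang Y (2026) Subgradient methods for nonsmooth sample average approximation. arXiv:2611.02534

Drori Y, Taylor AB (2020) Efficient first-order methods for convex minimization: a constructive approach. Math Program 184:183–220

Fan Y, Li J-S, Lin N (2023) Residual projection for quantile regression in vertically partitioned big data. Data Min Knowl Discov 37:710–735

He B, Yuan X (2012) On the O(1/n) convergence rate of the Douglas–Rachford alternating direction method. SIAM J Numer Anal 50:700–709

Hoffman AJ (1952) On approximate solutions of systems of linear inequalities. J Res Natl Bur Stand 49:263–265

Kim S, Basu S (2025) A pathwise coordinate descent algorithm for LASSO penalized quantile regression. arXiv:2502.12363

Koenker R, Bassett G (1978) Regression quantiles. Econometrica 46:33–50

Milman VD (1971) New proof of the theorem of A. Dvoretzky on intersections of convex bodies. Funct Anal Appl 5:288–295

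Nemirovski AS, Yudin DB (1983) Problem complexity and method efficiency in optimization. Wiley, New York

Portnoy S, Koenker R (1997) The Gaussian hare and the Laplacian tortoise: computability of squared-error versus absolute-error estimators. Stat Sci 12:279–300

Rockafellar RT (1976) Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Math Oper Res 1:97–116

Shen Y, Li J, Cai J-F, Xia D (2023) Computationally efficient and statistically optimal robust high-dimensional linear regression. arXiv:2305.06199

Tseng P (2001) Convergence of a block coordinate descent method for nondifferentiable minimization. J Optim Theory Appl 109:475–494

Vershynin R (2018) High-dimensional probability. Cambridge University Press, Cambridge

Wen J, Yang S, Wang CD, Jiang Y, Li R (2025) Feature-splitting algorithms for ultrahigh dimensional quantile regression. J Econom 249:105426

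Wu H, Wallin J, Ionita-Laza I (2026) Scalable ultra-high-dimensional quantile regression with genomic applications. arXiv:2601.02826

Wu TT, Lange K (2008) Coordinate descent algorithms for lasso penalized regression. Ann Appl Stat 2:224–244

Xiao P, Liu X, Pan G, Long W (2025) Decentralized quantile regression for feature-distributed massive datasets with privacy guarantees. arXiv:2504.16535

Zou H, Yuan M (2008) Composite quantile regression and the oracle model selection theory. Ann Stat 36:1108–1126
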